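# Prediction-Powered Communication with Self-Trained Predictors: The Rate Cost of Zero Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction-powered communication, a transmitter and a receiver share a predictor and use it to compress a source with zero delay, under a distortion guarantee that holds for every sequence. If the predictor learns during operation, it must learn from the reconstructed symbols, so each lossy decision also becomes a training example. We determine the resulting cost in rate for predictors that learn symbol frequencies. The benchmark is an offline encoder that faces the same decoder. On an alphabet of size $m$, the existing greedy conformal encoder can lose a constant fraction of $\log m$ bits per symbol. In the worst case over distortion measures, the smallest possible loss is $\log\log m$ bits for randomized encoders and $2\log\log m$ bits for deterministic encoders, both up to an absolute additive constant. The encoders that attain these values leave the decoder unchanged and meet the distortion target, without slack, on every prefix of every sequence. For outage distortion, the optimal loss is bounded independently of $m$. The converse also gives a tight lower bound for deterministic online set cover.

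## I. Introduction

### A. Context and Motivation

Zecchin, Ganesan, Durisi, Popovski and Simeone [1], extending [2], introduced zero-delay lossy compressors built around a shared predictor. Their general-purpose scheme is online conformal rate-distortion compression (OCRDC). It transmits the symbol that minimizes the code length plus a multiple of the distortion, and tunes the multiplier by online conformal prediction [3]. They prove a distortion bound for every source sequence and study the rate experimentally.

The framework of [1] allows the predictor to adapt online. The receiver never sees the source, however, so the predictor has to be trained on reconstructions. A symbol that is transmitted becomes cheaper, and a symbol that is suppressed becomes more expensive. An encoder that knew the future could teach the predictor a small vocabulary suited to the whole sequence. A zero-delay encoder has to start teaching before it knows what will be needed.

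This paper asks how many bits per symbol that restriction costs, and whether the greedy rule of OCRDC comes close to the minimum.

### B. Related Work

Offline encoders that minimize the empirical entropy of the reconstruction plus a multiple of its distortion are known as fixed-slope codes [4], [5]. We study a zero-delay counterpart of this minimization. Zero-delay codes for individual sequences [6], [7] compete with the best fixed quantizer by telling the decoder which quantizer to use. Our decoder accepts no such instructions and responds only to the symbols it has reconstructed.

Training on reconstructions is also called backward adaptation. Its difficulties are known from lossy Lempel-Ziv schemes [8], and have been studied through natural type selection [9] and multi-armed bandits [10]. Those works treat stochastic sources and code vectors of symbols.

The closest combinatorial problem is minimum entropy set cover [11]. Offline, it can be approximated within $\log e$ bits, and this is optimal unless P = NP [12]. We know of no earlier treatment of its online version. Our encoders borrow multiplicative updates and rounding from online set cover [13] and online non-metric facility location [14], [15]. Those algorithms approximate the total cost within a polylogarithmic factor, which is of no use when the trivial rate is $\log m$. We need an additive bound, together with a distortion constraint that holds surely.

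For online set cover with $n_{\rm s}$ sets and $n_{\rm e}$ elements, [13] gives a deterministic competitive ratio $O(\log n_{\rm s}\log n_{\rm e})$. The lower bound in [13] is smaller by a factor $\log\log n_{\rm s}+\log\log n_{\rm e}$, and was recently extended to randomized algorithms with the same gap [16]. To locate our deterministic limit within a constant, we have to remove this factor.

Finally, we control distortion with virtual queues [17]. In constrained online learning, one cannot in general compete with every comparator that meets the constraint only on average over the whole horizon [18], [19]. We therefore impose on the comparator an envelope condition [20], of the kind that [1] imposes on erasures.

### C. Contributions

We call the gap to the offline encoder the *excess rate*. Our results are as follows.

- Greedy encoding is asymptotically optimal, up to the rounding of code lengths, when the predictor ignores the reconstructions. With a self-trained predictor, OCRDC has excess rate $\Omega(\log m)$, even for outage distortion.
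- We construct a randomized encoder with excess rate at most $\log\log m+12$ and a deterministic one with excess rate at most $2\log\log m+12$. Both work for every bounded distortion measure and need no knowledge of the horizon. For outage distortion, a simpler deterministic encoder loses at most 9 bits.
- We prove converses that match the two general bounds up to an additive constant, already for metric distortion measures. Private randomness therefore halves the leading term. A lower bound of $(1-o(1))\log\log m$ also holds for the cosine distortion used in [1], with a suitable embedding.

Section II sets up the model, and Section III analyzes greedy encoding. Section IV presents the new encoders, and Section V the converses. Section VI concludes. Proofs are collected in the Appendix.

## II. System Model

The source symbols $X_1,X_2,\dots$ belong to an alphabet $\mathcal X$ of size $m\ge 8$. At time $t$, both terminals observe a context $Y_t$ from a finite set. The *input* $(X^\infty,Y^\infty)$ is an arbitrary pair of sequences fixed in advance. The distortion measure is $d:\mathcal X\times\mathcal X\to[0,1]$, with $d(x,x)=0$, and the target is $D\in(0,1)$. The channel is error-free. We write $\log$ for the base-2 logarithm, $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. Limits in time are taken with the alphabets, $d$ and $D$ fixed.

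The decoder is that of OCRDC. Both terminals compute a distribution $\hat p_t$ on $\mathcal X$ from $\hat X^{t-1}$ and $Y^t$. The encoder selects a reconstruction $\hat X_t$ and sends it with a Shannon code for $\hat p_t$. The rate is

$$R_T=\frac1T\sum_{t=1}^T\big\lceil-\log\hat p_t(\hat X_t)\big\rceil. \tag{1}$$

A *deterministic* encoder selects $\hat X_t$ as a function of $(X^t,Y^t)$. A *randomized* encoder may also use private randomness. As in [1], an encoder is *valid* if there are constants $C\ge0$ and $\gamma>0$ such that

$$\frac1T\sum_{t=1}^T d(X_t,\hat X_t)\le D+\frac{C}{T^\gamma} \tag{2}$$

for every input, every $T$ and every realization of the randomness.

The benchmark is a reconstruction $V^\infty$ chosen with knowledge of the entire input. Let $R_T(V)$ denote the rate (1) obtained when $V^\infty$ is transmitted and the predictor is trained on it.

**Definition 1.** A sequence $V^\infty$ is *admissible* for the input if

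$$\Psi(\tau)=\sup_{k\ge1}\sum_{t=k}^{k+\tau-1}d(X_t,V_t)\le D\tau+o(\tau). \tag{3}$$

The *excess rate* of an encoder is

$$\rho=\sup_{\text{inputs}}\ \sup_{V^\infty\text{ admissible}}\ \limsup_{T\to\infty}\big(\mathbb E[R_T]-R_T(V)\big). \tag{4}$$

For example, any reconstruction that meets the target on consecutive blocks of a fixed length is admissible.

For a sequence $U^n$ in which $x$ occurs $n(x)$ times, let $\mathsf H(U^n)=\sum_x n(x)\log(n/n(x))$ be its unnormalized empirical entropy. Let $\mathsf H(U^T|Y^T)$ be the sum of $\mathsf H$ over the subsequences of $U^T$ that share a context.

**Assumption 1 (Self-trained predictor).** Uniformly over all reconstruction and context sequences,

$$-\sum_{t=1}^T\log\hat p_t(\hat X_t)=\mathsf H(\hat X^T|Y^T)+o(T). \tag{5}$$

The standard example is

$$\hat p_t(x)=\frac{n_t(x)+\omega\,p^0_t(x)}{\sum_{x'}n_t(x')+\omega}. \tag{6}$$

Here $n_t(x)$ counts the earlier times with context $Y_t$ and reconstruction $x$, the weight $\omega>0$ is fixed, and the prior $p_t^0$ is any pre-trained model whose probabilities are bounded away from zero. To verify (5), multiply (6) over the times with a given context. Replacing all offsets $\omega p^0_t(x)$ and $\omega$ by 1 changes the logarithm of the product by $O(\log T)$ and leaves the reciprocal of a multinomial coefficient. A uniform prior with $\omega=m$ gives the *add-one rule*.

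## III. Greedy Conformal Compression

### A. Predictors That Ignore the Reconstructions

Given a slope $s_t\ge0$, the greedy rule of [1] is

$$\hat X_t=\arg\min_{x\in\mathcal X}\{-\log\hat p_t(x)+s_t\,d(X_t,x)\}. \tag{7}$$

We break ties in favor of smaller distortion. OCRDC uses the slopes

$$s_t=\lambda_t^+,\qquad \lambda_{t+1}=\lambda_t+\eta\big(d(X_t,\hat X_t)-D\big), \tag{8}$$

with $\eta,\lambda_1>0$. We will use a variant with decaying step size. To make a sequence $u_t\in[0,1]$ follow a target sequence $v_t\in[0,1]$, set

$$Q_1=0,\qquad Q_{t+1}=(Q_t+u_t-v_t)^+,\qquad s_t=Q_t/\sqrt t. \tag{9}$$

The next lemma follows from a standard drift argument [17].

**Lemma 1.** *Suppose that $s_tu_t\le L$ for all $t$ in (9). Then*

$$\sum_{t=1}^T(u_t-v_t)\le\sqrt{2L+1}\;T^{3/4}, \tag{10}$$

$$\sum_{t=1}^Ts_t(v_t-u_t)\le\sqrt T. \tag{11}$$

*If moreover $v_t=D$ for all $t$, then every admissible $V^\infty$ satisfies*

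$$\sum_{t=1}^Ts_t\big(d(X_t,V_t)-u_t\big)\le o(T). \tag{12}$$

**Proposition 1.** *Suppose that $\hat p_t$ does not depend on $\hat X^{t-1}$ and that $-\log \hat p_t(x)\le L$ for all $t$ and $x$. Then rule (7), with slopes (9) for $u_t=d(X_t,\hat X_t)$ and $v_t=D$, is valid and has $\rho\le1$.*

*Proof.* See Appendix B for both statements. ∎

The one bit comes from the ceiling in (1). The larger losses below are therefore caused by training on the reconstructions.

### B. Self-Trained Predictors

**Theorem 1.** *Let the predictor be the add-one rule.*

*(i) Under the outage distortion $d(x,x')=\mathbb 1\{x\ne x'\}$, OCRDC with any $\eta,\lambda_1>0$ has*
$$\rho\ge\min\{D,1-D\}\log(m-1)-2.$$

*(ii) There is a metric $d$ for which every valid encoder of the form (7), however its slopes are chosen, has*
$$\rho\ge\min\{1/2,1-D\}\log(m-1)-2.$$

*Proof.* See Appendix C. ∎

In part (i), one symbol makes up a fraction $D$ of the source, yet OCRDC never transmits it. The symbol is suppressed because it is expensive, and it remains expensive because it is suppressed. Part (ii) shows that, in general, no slope update can repair the greedy rule.

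## IV. Planned Conformal Compression

### A. Planned Conformal Compression

In *planned conformal compression* (PCC), the encoder chooses reconstructions according to a private codebook, and uses $\hat p_t$ only to encode them. It first maintains a fractional plan for the codebook and then rounds that plan. The codebook may violate Kraft's inequality. A Kraft sum $K$ costs only $\log K$ bits per symbol, because the predictor learns the normalized frequencies.

Let $J=\lceil\log m\rceil$. An *item* is a pair $i=(x,j)$ of a symbol $x$ and a nominal length $j\in\{0,\dots,J\}$. An item is *short* if $j<J$. A codebook is a set $\mathcal O$ of items, called *open*, and its Kraft sum is $K(\mathcal O)=\sum_{(x,j)\in\mathcal O}2^{-j}$.

For each context value and each $e\ge0$, the occurrences of that value numbered $2^e,\dots,2^{e+1}-1$ form an *epoch* of length $N=2^e$. Every epoch has its own weights $z_i$ and its own codebook. Initially, short items have weight $1/m$. Items of length $J$ have weight 1 and are always open. Two slopes $s_t$ and $\sigma_t$ are shared by all epochs. Neither the slopes nor the predictor are ever reset.

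At time $t$, the encoder performs the following steps in the current epoch.

1. **Plan.** Give item $i=(x,j)$ the cost $a_t(i)=j+s_td(X_t,x)$. In order of increasing cost, assign mass $\theta_t(i)=z_i$ until the total mass reaches 1, taking the last item only in part if necessary. Let $\alpha_t$ be the cost of this last item. Let $\bar j_t$ and $\bar d_t$ be the means of $j$ and $d(X_t,x)$ under $\theta_t$.

2. **Round.** For short items, put $w_{(x,j)}=\sum_{j'\le j}z_{(x,j')}$. In *randomized PCC*, item $i$ opens once $w_i\ge\xi_i$, where the $\xi_i$ are independent unit-mean exponential variables drawn at the start of the epoch. In *deterministic PCC*, items are opened by the potential rule in Appendix E. Open items stay open for the rest of the epoch. Call the current codebook $\mathcal O_t$.

3. **Select.** Let $(\tilde X_t,j_t)$ minimize $j+\sigma_td(X_t,x)$ over $(x,j)\in\mathcal O_t$.

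4. **Guard.** Send $\hat X_t=\tilde X_t$ if the total distortion up to time $t$ then remains at most $Dt$. Otherwise send $\hat X_t=X_t$.

5. **Update.** For every item $i=(x,j)$, set
$$z_i\leftarrow z_i\big(1+\beta\,2^jg_t(i)\big),\qquad g_t(i)=(\alpha_t-a_t(i))^+,\qquad\beta=\frac{2\ln m}{N}. \tag{13}$$
Update $s_t$ by (9) with $(u_t,v_t)=(\bar d_t,D)$. Update $\sigma_t$ by a second copy of (9) with $(u_t,v_t)=(d(X_t,\tilde X_t),\bar d_t)$.

The first slope keeps the plan on target, and the second keeps the selected symbols close to the plan. With this separation, the weights do not depend on the randomness used in rounding. Both versions take a number of arithmetic operations per symbol that is polynomial in $m$.

### B. Theoretical Guarantees

Let $F=\sum_{(x,j):\,j<J}2^{-j}z_{(x,j)}$ be the Kraft sum of the plan. It starts in $[1,2)$ and is nondecreasing within an epoch. The first lemma compares the plan with an arbitrary reconstruction, whose cost appears with coefficient exactly one.

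**Lemma 2.** *Index the first $n\le N$ times of an epoch by $t=1,\dots,n$, and let $F$ be the Kraft sum after these times. For arbitrary slopes $s_t\ge0$ and every $V^n$,*

$$\sum_{t=1}^n(\bar j_t+s_t\bar d_t)+n\log F\le \mathsf H(V^n)+\sum_{t=1}^ns_td(X_t,V_t)+n\log\log m+n+N+o(N), \tag{14}$$

*where the last term depends only on $N$ and $m$.*

*Proof.* See Appendix D. ∎

The slope $\sigma_t$ depends on the codebook. We therefore bound the rounding loss for all slopes at once, through the quantity

$$W_t=\sup_{s\ge0}\Big[\min_{(x,j)\in\mathcal O_t}\{j+s\,d(X_t,x)\}-\bar j_t-s\bar d_t\Big]. \tag{15}$$

**Lemma 3.** *At every time $t$, randomized PCC satisfies $\mathbb E[W_t]\le 2+2\ln2$ and $\mathbb E[K(\mathcal O_t)]\le3F$. Deterministic PCC satisfies $W_t\le1$ and $K(\mathcal O_t)\le14F\log m$.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *For every $d$ and $D$, both versions of PCC satisfy (2) with $C=0$. Under Assumption 1,*

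$$\rho\le\begin{cases}\log\log m+12&\text{for randomized PCC,}\\ 2\log\log m+12&\text{for deterministic PCC.}\end{cases}$$

*Proof.* See Appendix F. ∎

### C. Outage Distortion

Under outage distortion, it is enough to price a symbol by its frequency in the source. Let $k_t$ be the number of occurrences of $X_t$ in the source during the current epoch, up to and including time $t$. Put $\ell_t=\min\{\log m,\log(N/k_t)\}$ and $u_t=\mathbb 1\{\ell_t>s_t\}$. Select $\tilde X_t=X_t$ if $u_t=0$, and a fixed symbol $x_{\rm o}\in\mathcal X$ otherwise. Update $s_t$ by (9) with $v_t=D$, and apply the guard of Step 4.

**Proposition 2.** *Under outage distortion and Assumption 1, this deterministic encoder satisfies (2) with $C=0$ and has $\rho\le9$.*

*Proof.* See Appendix G. ∎

## V. Converse Bounds

### A. A Covering Game

Let $\mathcal C$ be a finite set of *centers* and $\mathcal A$ a family of subsets of $\mathcal C$, called *requests*. An adversary presents requests $A_1,\dots,A_G$ that have a center in common. After seeing $A_l$, a player answers with a nonnegative vector $\mu_l$ supported on $A_l$, of total mass at most 1. The *score* is $\|\mu\|^2$, where $\mu=\sum_l\mu_l$ and the norm is Euclidean. A player who knew the common center would score $G^2$.

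**Lemma 4.** *(a) Let $\mathcal C$ be the leaves of a complete binary tree with $G$ levels of nodes. Let each node define the request consisting of the leaves in its subtree. If the adversary follows a uniformly random path from the root, every randomized player has expected score at most $3G$.*

*(b) For all integers $k,r\ge1$, there is a system with $|\mathcal C|\le2kr8^r$ and $|\mathcal A|\le2^{2k+2r+1}$ in which an adversary who sees the answers can play $G=kr$ rounds and hold the score to at most $6G$.*

*Proof.* See Appendix H. ∎

Part (a) uses the classical halving adversary. The adversary in part (b) works in stages, as in [13]. It differs in indexing the centers by a small hitting set for combinatorial rectangles, so that each stage enlarges the system by only a constant factor.

### B. Theoretical Limits

We turn requests into source symbols. Each request receives many copies, which makes exact reproduction expensive.

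**Lemma 5.** *Take either system of Lemma 4. Let $D<D'\le1$, let $q\ge G^{D'/(D'-D)}$ be an integer, and suppose that $\mathcal X$ contains the disjoint sets $\mathcal C$ and $\mathcal A\times[q]$. Suppose that $d((A,i),c)=D$ for $c\in A$, and that $d((A,i),x)\ge D'$ for every other $x\ne(A,i)$. Under Assumption 1,*
$$\rho\ge\log G-6$$
*for every valid randomized encoder in case (a), and for every valid deterministic encoder in case (b).*

*Proof.* See Appendix I. ∎

For an embedding $\phi$ of $\mathcal X$ into unit vectors, the semantic distortion of [1] is

$$d(x,x')=\tfrac12\big(1-\langle\phi(x),\phi(x')\rangle\big). \tag{16}$$

**Theorem 3.** *Fix $D\in(0,1)$. For all $m\ge m_0(D)$ and every predictor satisfying Assumption 1, the following hold.*

*(i) There is a metric for which every valid randomized encoder has $\rho\ge\log\log m-7$.*

*(ii) There is a metric for which every valid deterministic encoder has $\rho\ge2\log\log m-12$.*

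*(iii) If $D<1/2$, there is a distortion of the form (16) for which every valid randomized encoder has $\rho\ge\log\log m-\log\log\log m-9$.*

*Proof.* See Appendix J. ∎

The offline reconstructions in these bounds have distortion exactly $D$ at every time, so the converses do not rely on the slack allowed in (3).

Let $\rho^*_{\rm rand}(m,D)$ be the supremum over distortion measures of the infimum of $\rho$ over valid randomized encoders. Define $\rho^*_{\rm det}(m,D)$ likewise. Theorems 2 and 3 give our main result.

**Corollary 1.** *Under Assumption 1, for every $D\in(0,1)$ and $m\ge m_0(D)$,*

$$\big|\rho^*_{\rm rand}(m,D)-\log\log m\big|\le12,\qquad \big|\rho^*_{\rm det}(m,D)-2\log\log m\big|\le12 .$$

Lemma 4(b) also shows that the set cover algorithm of [13] is optimal up to a constant factor in the following range.

**Corollary 2.** *For $\log^2 n_{\rm e}\le n_{\rm s}\le n_{\rm e}$, every deterministic algorithm for online set cover with $n_{\rm s}$ sets and $n_{\rm e}$ elements has competitive ratio $\Omega(\log n_{\rm s}\log n_{\rm e})$. This holds even if the algorithm knows the set system and has unlimited computation.*

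*Proof.* See Appendix J. ∎

## VI. Conclusion

When a shared predictor learns frequencies from its own reconstructions, greedy encoding can meet the distortion target while wasting a constant fraction of the uncompressed rate. Changing only the encoder reduces the worst-case loss to $2\log\log m+O(1)$ bits per symbol, or to $\log\log m+O(1)$ with private randomness. Neither value can be improved.

The results describe growth in $m$. The additive constants were not optimized, and they are too large to predict performance at the vocabulary size used in [1]. The converses rely on Assumption 1, so they do not cover predictors that forget or that gain from conditioning on recent reconstructions. The optimal excess rate for such predictors, and for erasure channels, remains open.

## Appendix

### A. Preliminaries

*Gibbs' inequality.* If $p\ge0$ and $\sum_xp(x)\le1$, then $\mathsf H(U^n)\le-\sum_t\log p(U_t)$. Suppose that $(U_t,j_t)\in\mathcal O$ for all $t$. Taking $p(x)=\sum_{j:(x,j)\in\mathcal O}2^{-j}/K(\mathcal O)$ gives

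$$\mathsf H(U^n)\le\sum_{t=1}^nj_t+n\log K(\mathcal O). \tag{17}$$

*Splitting.* Split a sequence $U$ of length $n$ into subsequences $U_{(e)}$ of lengths $n_e$. Concavity of entropy and the chain rule give

$$\sum_e\mathsf H(U_{(e)})\le\mathsf H(U)\le\sum_e\mathsf H(U_{(e)})+\sum_en_e\log\frac n{n_e}. \tag{18}$$

*Epochs.* Suppose that a context has occurred $n$ times, in epochs $0,\dots,E$. Then $2^E\le n$, so the full lengths $2^e$ of these epochs sum to at most $2n$. Gibbs' inequality with weights $2^{-(E-e+1)}$ bounds the last sum in (18) by $n+\sum_e(E-e)2^e\le3n$. Summing over contexts, the epochs begun by time $T$ satisfy

$$\sum_{\rm epochs}N\le2T,\qquad 0\le\mathsf H(U^T|Y^T)-\sum_{\rm epochs}\mathsf H(U_{(e)})\le3T. \tag{19}$$

*The guard.* Since $d(x,x)=0$, Step 4 enforces (2) with $C=0$ by induction. Suppose that $\sum_{t'\le t}d(X_{t'},\tilde X_{t'})\le Dt+B_T$ for all $t\le T$, where $B_T=o(T)$ is deterministic. The guard overrides $\tilde X_t$ only if $d(X_t,\tilde X_t)>D$, so each override saves more than $D$. If the $k$th override occurs at time $t\le T$, then $Dt<Dt+B_T-(k-1)D$. Hence there are at most $1+B_T/D=o(T)$ overrides. Conditional entropy is uniformly continuous in the joint empirical distribution, so

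$$\mathsf H(\hat X^T|Y^T)\le\mathsf H(\tilde X^T|Y^T)+o(T), \tag{20}$$

uniformly in the randomness of the encoder.

### B. Proofs of Lemma 1 and Proposition 1

From (9),
$$Q_{t+1}^2\le Q_t^2+2Q_t(u_t-v_t)+1 .$$
Since $Q_tu_t\le L\sqrt t$, we have $Q_{T+1}^2\le(2L+1)T^{3/2}$. Together with $\sum_{t\le T}(u_t-v_t)\le Q_{T+1}$, this proves (10).

Next divide the displayed inequality by $2\sqrt t$ and sum. Summation by parts gives $\sum_{t\le T}(Q_{t+1}^2-Q_t^2)/\sqrt t\ge0$, and $\sum_{t\le T}1/(2\sqrt t)\le\sqrt T$. This proves (11).

Now let $v_t=D$. If $s_t>L/D$, then $u_t<D$ and $s_{t+1}\le s_t$. Otherwise $s_{t+1}\le s_t+1$. Thus $s_t\le S=L/D+1$ for all $t$, and $|s_{t+1}-s_t|\le1/\sqrt t+S/t\to0$. Cut time into blocks of a fixed length $\tau$, and replace $s_t$ in each block by its first value. The total error is $o(T)$, so

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Ts_t\big(d(X_t,V_t)-D\big)\le S\,\frac{(\Psi(\tau)-D\tau)^+}{\tau}.$$

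The right side vanishes as $\tau\to\infty$. Adding (11) gives (12).

For Proposition 1, comparison with $x=X_t$ in (7) gives $s_tu_t\le L$. Validity follows from (10). Comparison with $x=V_t$ gives
$$-\log\hat p_t(\hat X_t)\le-\log\hat p_t(V_t)+s_t\big(d(X_t,V_t)-u_t\big).$$
The predictor is the same for both sequences. Summing, and applying (12) and (1), gives $\rho\le1$. ∎

### C. Proof of Theorem 1

Use a constant context throughout.

**Part (i).** Put
$$h_t(x)=\log\frac{1+\max_{x'}n_t(x')}{1+n_t(x)}\in[0,\log t].$$
Rule (7) reproduces $X_t$ if $s_t\ge h_t(X_t)$. Otherwise it outputs a most frequent symbol.

Fix a symbol $x^\circ$ and arrange the other $m-1$ symbols in a cycle. Let $x_t$ be the next symbol of the cycle. If $s_t\ge h_t(x_t)$, set $X_t=x_t$ and advance the cycle. Otherwise set $X_t=x^\circ$. Since OCRDC is deterministic, this defines a fixed input.

By induction, $n_t(x^\circ)=0$. Indeed, whenever $x^\circ$ is presented, $h_t(x^\circ)\ge h_t(x_t)>s_t\ge0$, so another symbol is output. The distortion at time $t$ is therefore $\mathbb 1\{X_t=x^\circ\}$.

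We claim that $\lambda_t$ is bounded. It increases only when $s_t<h_t(x_t)$, so $\lambda_t\le O(\log t)$. By (8), $x^\circ$ occurs at most $Dt+O(\log t)$ times up to time $t$. Every other symbol therefore has count at least $(1-D)t/(m-1)-O(\log t)$. It follows that $h_t(x_t)$ is bounded, and hence that $\lambda_t$ is bounded above.

For the lower bound, suppose that $\lambda_t$ decreases from a nonpositive value. Then $h_t(x_t)=0$, and $x_t$ becomes the unique most frequent symbol. It remains so until the next decrease, which involves a different symbol and must therefore start from a positive value. Thus $\lambda_t\ge-2\eta$.

By (8), every window of length $\tau$ now contains $D\tau+O(1)$ copies of $x^\circ$. At the remaining times, the output cycles through $m-1$ symbols. Hence (5) and (18) give $R_T\ge(1-D)\log(m-1)-o(1)$.

Form $V^\infty$ from the source by changing an evenly spaced fraction $\min\{1,D/(1-D)\}$ of these remaining symbols to $x^\circ$. This sequence is admissible. Its symbols other than $x^\circ$ have frequency $f=1-D-\min\{D,1-D\}$. Its empirical entropy per symbol is thus at most $1+f\log(m-1)+o(1)$, and the ceiling in (1) adds at most one bit. Subtracting proves (i).

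**Part (ii).** Let $D'=\min\{2D,1\}$. Place one symbol $c$ at distance $D$ from all others, and let all remaining nonzero distances equal $D'$. This is a metric. Let the source cycle through $\mathcal X\setminus\{c\}$. The constant sequence $c$ is admissible and has rate at most $1+o(1)$.

While $n_t(c)=0$, the symbol $X_t$ is at least as probable as $c$ and has smaller distortion. Hence (7) never outputs $c$. By validity, the fraction $f$ of exact reproductions is at least $1-D/D'-o(1)=\min\{1/2,1-D\}-o(1)$. Each symbol occurs at most $T/(m-1)+1$ times among them. By (5) and (18),
$$R_T\ge f\log\big(f(m-1)\big)-o(1)\ge f\log(m-1)-1-o(1).$$
This proves (ii). ∎

### D. Proof of Lemma 2

The item $(X_t,J)$ has cost $J$ and weight 1, so $\alpha_t\le J$. Therefore $0\le g_t\le J$, and $g_t$ vanishes on items of length $J$. The items with $g_t(i)>0$ are taken in full by $\theta_t$ and have total weight less than 1. Consequently,
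$$\bar j_t+s_t\bar d_t=\alpha_t-\sum_iz_ig_t(i).$$
Update (13) increases $F$ by exactly $\beta\sum_iz_ig_t(i)$. Initially $F<2$, and $2/\beta=N/\ln m\le N/2$. Hence

$$\sum_{t=1}^n(\bar j_t+s_t\bar d_t)+\frac F\beta\le\sum_{t=1}^n\alpha_t+\frac N2. \tag{21}$$

Put $\delta=\beta mJ$, which tends to zero as $N\to\infty$. The weight of a short item starts at $1/m$. It changes only while it is below 1, and then by a factor of at most $1+\delta$. It therefore never exceeds $1+\delta$. Since $\ln(1+u)\ge u/(1+\delta)$ on $[0,\delta]$, each short item $i=(x,j)$ satisfies

$$\sum_{t=1}^ng_t(i)\le\frac{(1+\delta)\ln(m(1+\delta))}{\beta2^j}=2^{-j}\Big(\frac N2+o(N)\Big). \tag{22}$$

For each symbol that occurs $n(x)>0$ times in $V^n$, let $j(x)=\min\{J,\lceil\log(n/n(x))\rceil\}$. Then
$$\sum_tj(V_t)\le\mathsf H(V^n)+n,\qquad\sum_{x:\,j(x)<J}2^{-j(x)}\le1.$$
Apply $\alpha_t\le a_t(i)+g_t(i)$ to $i=(V_t,j(V_t))$, sum over $t$, and use (22). This gives

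$$\sum_{t=1}^n\alpha_t\le\mathsf H(V^n)+n+\sum_{t=1}^ns_td(X_t,V_t)+\frac N2+o(N). \tag{23}$$

Finally, $\log u\le u/(2\ln2)$ for all $u>0$. Taking $u=F/\log m$ and using $n\le N$ gives $n\log F\le n\log\log m+F/\beta$. Combining this with (21) and (23) proves (14). ∎

### E. Proof of Lemma 3

The items of length $J$ have Kraft sum at most $1\le F$. Summing a geometric series gives

$$\sum_{(x,j):\,j<J}2^{-j}w_{(x,j)}\le2F. \tag{24}$$

For $x\in\mathcal X$, $s\ge0$ and $r\in\mathbb R$, let $\mathcal S(x,s,r)$ be the set of short items $(x',j)$ with $j+s\,d(x,x')\le r$. Write $w(\mathcal S)=\sum_{i\in\mathcal S}w_i$.

Fix $v>0$ and put $r_s=\bar j_t+s\bar d_t+v$. If $r_s\ge J$, the open item $(X_t,J)$ has cost at most $r_s$ at slope $s$. In the other case, we claim that

$$r_s<J\quad\Longrightarrow\quad w\big(\mathcal S(X_t,s,r_s)\big)\ge v. \tag{25}$$

To see this, consider an item $i=(x,j)$ with $a(i)=j+s\,d(X_t,x)\le r_s$. For every integer $0\le k\le r_s-a(i)$, the item $(x,j+k)$ is short and belongs to $\mathcal S(X_t,s,r_s)$. There are at least $r_s-a(i)$ such integers, and $z_i\ge\theta_t(i)$ is a summand of each $w_{(x,j+k)}$. The total weight is therefore at least
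$$\sum_i\theta_t(i)\,(r_s-a(i))^+\ge\sum_i\theta_t(i)\,(r_s-a(i))=v.$$

**Randomized rounding.** The weights and $\theta_t$ are deterministic functions of the input. A short item is open with probability at most $w_i$, so (24) gives $\mathbb E[K(\mathcal O_t)]\le3F$. A fixed set $\mathcal S$ of short items contains no open item with probability $e^{-w(\mathcal S)}$.

Split $\mathcal S(X_t,s,r_s)$ into the part $\mathcal S_s^-$ where $d(X_t,x)\le\bar d_t$ and the part $\mathcal S_s^+$ where $d(X_t,x)>\bar d_t$. As $s$ increases, the sets $\mathcal S_s^-$ grow and the sets $\mathcal S_s^+$ shrink. From each of these two finite chains, select the smallest member of weight at least $v/2$, if there is one. This selection is deterministic.

If $W_t>v$, then for some $s$ we have $r_s<J$ and $\mathcal S(X_t,s,r_s)$ contains no open item. By (25), one of its two parts has weight at least $v/2$, and so contains a selected set. Thus $\Pr[W_t>v]\le2e^{-v/2}$, and
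$$\mathbb E[W_t]\le\int_0^\infty\min\{1,2e^{-v/2}\}\,dv=2+2\ln2.$$

**Deterministic rounding.** Let $M$ be the number of distinct sets $\mathcal S(x,s,r)$. For fixed $x$, the short items define at most $mJ$ lines $r=j+s\,d(x,x')$ in the $(s,r)$ plane. Increasing $r$ slightly leaves $\mathcal S(x,s,r)$ unchanged and moves the point into an open cell of this arrangement. The set is constant on each cell, and there are at most $(mJ+1)^2\le m^4$ cells. Hence $M\le m^5$.

We adapt the potential method of [13]. Let $\kappa=\ln(3M)$, let $\mathcal O'$ be the set of open short items, and define

$$\Phi=\sum_{\mathcal S:\ \mathcal S\cap\mathcal O'=\emptyset}e^{\kappa w(\mathcal S)}+M\,2^{K(\mathcal O')}\exp\Big(-\kappa\sum_{(x,j):\,j<J}2^{-j}w_{(x,j)}\Big),$$

where $\mathcal S$ ranges over the $M$ distinct sets. Begin the epoch with $w=0$ and $\mathcal O'=\emptyset$, so that $\Phi=2M$. In Step 2, raise the coordinates $w_i$ to their current values one at a time. After raising $w_i$, open $i$ if doing so gives a smaller value of $\Phi$.

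We show that such a step never increases $\Phi$. This is clear if $i=(x,j)$ is already open. Otherwise, let $\Delta$ be the increment of $w_i$, and imagine opening $i$ with probability $p=1-e^{-\kappa\Delta}\le\kappa\Delta$. Each term of the first sum is unchanged in expectation. With $f=2^{-j}\le1$, we have $2^f-1\le f$, so the second term is multiplied in expectation by
$$\big(1+p(2^f-1)\big)e^{-\kappa f\Delta}\le(1+\kappa f\Delta)e^{-\kappa f\Delta}\le1 .$$
The better of the two choices therefore keeps $\Phi\le2M$.

A set of weight at least 1 with no open item would contribute at least $3M$ to $\Phi$, so no such set exists. By (25) with $v=1$, we obtain $W_t\le1$. The second term of $\Phi$ and (24) give $K(\mathcal O')\le1+2F\log(3M)$. Since $3M\le m^6$,
$$K(\mathcal O_t)\le2+12F\log m\le14F\log m .$$
∎

### F. Proof of Theorem 2

We have $s_t\bar d_t\le\alpha_t\le J$. Since $(X_t,J)$ is open, we also have $\sigma_td(X_t,\tilde X_t)\le J$. Lemma 1 thus applies to both slopes with $L=J$. Applying (10) twice gives
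$$\sum_{t=1}^Td(X_t,\tilde X_t)\le DT+2\sqrt{2J+1}\;T^{3/4}.$$
By Appendix A, (2) holds with $C=0$, and (20) holds.

By Step 3 and (15),
$$j_t\le\bar j_t+W_t+\sigma_t\big(\bar d_t-d(X_t,\tilde X_t)\big).$$
Hence (11) gives $\sum_tj_t\le\sum_t(\bar j_t+W_t)+\sqrt T$.

Consider randomized PCC. Apply (17) to each epoch, truncated at time $T$, with the last codebook used in that epoch. Then use (19), Lemma 3 and Jensen's inequality. Since $2+2\ln2+\log3<5$,

$$\mathbb E\big[\mathsf H(\tilde X^T|Y^T)\big]\le\sum_{t=1}^T\bar j_t+\sum_{\rm epochs}n\log F+8T+\sqrt T, \tag{26}$$

where $n$ and $F$ are as in Lemma 2. For deterministic PCC, $1+\log14<5$, so (26) holds with an additional term $T\log\log m$.

Let $V^\infty$ be admissible. Sum (14) over the epochs, and use (19) and (12). The $o(N)$ terms sum to $o(T)$, because there are finitely many contexts and the epoch lengths grow geometrically. We obtain

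$$\sum_{t=1}^T\bar j_t+\sum_{\rm epochs}n\log F\le\mathsf H(V^T|Y^T)+T\log\log m+3T+o(T). \tag{27}$$

By (1) and (5),
$$TR_T\le\mathsf H(\hat X^T|Y^T)+T+o(T),\qquad TR_T(V)\ge\mathsf H(V^T|Y^T)-o(T).$$
Combining these with (20), (26) and (27) proves the theorem, with constant $8+3+1=12$. ∎

### G. Proof of Proposition 2

Here $s_tu_t\le\log m$ and $d(X_t,\tilde X_t)\le u_t$. Thus Lemma 1 and the analysis of the guard apply.

Consider the first $n$ times of an epoch of length $N$. Let $k(x)$ and $n(x)$ count the occurrences of $x$ at these times in the source and in $V^\infty$, respectively. Gibbs' inequality with
$$p(x)=\tfrac13\big(k(x)/N+1/m+\mathbb 1\{x=x_{\rm o}\}\big)$$
gives $\mathsf H(\tilde X^n)\le\sum_t(1-u_t)\ell_t+n\log3$. Moreover,
$$(1-u_t)\ell_t+s_tu_t=\min\{\ell_t,s_t\}\le\ell_t\mathbb 1\{V_t=X_t\}+s_td(X_t,V_t).$$

At the $i$th time with $V_t=X_t=x$, we have $k_t\ge i$. There are at most $n(x)\le N$ such times. Using $a!\ge(a/e)^a$, as in the offline analysis of [12], we get
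$$\sum_t\ell_t\mathbb 1\{V_t=X_t\}\le\sum_x\sum_{i=1}^{n(x)}\log\frac Ni\le\mathsf H(V^n)+n\log\frac{eN}n\le\mathsf H(V^n)+N\log e .$$

Sum over the epochs and apply (12), (19), (20) and (5). This gives $\rho\le\log3+2\log e+3+1<9$. ∎

### H. Proof of Lemma 4

**Part (a).** For $l<l'$, we have $\langle\mu_l,\mu_{l'}\rangle\le\mu_l(A_{l'})$. Given $A_1,\dots,A_l$ and the player's randomness, $A_{l'}$ is uniform among $2^{l'-l}$ disjoint sets. Hence $\mathbb E\langle\mu_l,\mu_{l'}\rangle\le2^{-(l'-l)}$. Also $\|\mu_l\|^2\le1$. Summing over all pairs gives $\mathbb E\|\mu\|^2\le3G$.

**Part (b).** There is a set $\mathcal B\subseteq[2k]^r$ of size at most $2kr2^r$ that meets every product $S_1\times\dots\times S_r$ with $|S_1|=\dots=|S_r|=k$. Indeed, there are at most $2^{2kr}$ such products, and $2kr2^r$ independent uniform words all miss a given product with probability at most $e^{-2kr}<2^{-2kr}$.

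Let $\mathcal C=[4]^r\times\mathcal B$. For $i\in[r]$, a prefix $a^i\in[4]^i$ and a set $S\subseteq[2k]$ with $|S|\ge k$, define the request
$$A(a^i,S)=\{(a',b)\in\mathcal C:\ a'\text{ begins with }a^i,\ b_i\in S\}.$$
These sets are nonempty by the choice of $\mathcal B$, and the stated size bounds hold.

The adversary plays $r$ stages of $k$ rounds. At the start of stage $i$, it has fixed a prefix $a^{i-1}$. For each of its four extensions, it restricts the sum of all earlier answers to the centers with that extended prefix. It selects the extension $a^i$ for which this restriction has the smallest norm. Call the selected restriction $\nu_i$.

The adversary then sets $S=[2k]$ and repeats the following for $l=1,\dots,k$:

1. Request $A(a^i,S)$ and receive the answer. Let $v_l$ be the sum of the first $l$ answers of this stage, with $v_0=0$.
2. Choose a center $(a',b)\in A(a^i,S)$ at which $v_l$ is largest, and call this value $h_l$.
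3. Delete $b_i$ from $S$.

A chosen center lies in no later request of the stage, so the $k$ chosen centers are distinct. The total mass of $v_k$ is at most $k$, and hence $\sum_lh_l\le k$. The answer $v_l-v_{l-1}$ has mass at most 1 and is supported on the current request. Therefore
$$\|v_l\|^2-\|v_{l-1}\|^2\le2\langle v_l,v_l-v_{l-1}\rangle\le2h_l .$$
It follows that $\|v_k\|^2\le2k$.

The four extensions of a prefix have disjoint sets of centers, so $\|\nu_{i+1}\|\le\frac12\|\nu_i+v_k\|$. Since $\nu_1=0$, induction gives $\|\nu_i\|\le\sqrt{2k}$ for all $i$. Stage $i$ raises the score by $2\langle\nu_i,v_k\rangle+\|v_k\|^2\le6k$. The final score is thus at most $6kr$.

Finally, let $S_i$ be the set remaining after stage $i$. It has $k$ elements, so some $b\in\mathcal B$ lies in $S_1\times\dots\times S_r$. The center $(a^r,b)$ belongs to every request that was made. ∎

### I. Proof of Lemma 5

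Use a constant context. We construct the source and $V^\infty$ block by block. Suppose that both have been fixed up to time $T_0$.

The next block consists of $G$ rounds of length $Bq$, where $B$ is a large integer, and ends at $T=T_0+GBq$. In round $l$, the source runs $B$ times through $(A_l,1),\dots,(A_l,q)$. For $c\in A_l$, let $\mu_l(c)$ be the fraction of this round in which the encoder outputs $c$, and set $\mu_l=0$ elsewhere. Because the encoder has zero delay, this defines a legal player. The requests are chosen by the adversary of Lemma 4.

Throughout the block, let $V_t$ be a center common to all its requests. Then $d(X_t,V_t)=D$. In what follows, $o(1)$ refers to $B\to\infty$ and is uniform over the requests and the encoder's randomness. Since $V^T$ is constant outside its first $T_0$ entries, $R_T(V)\le1+o(1)$.

Let $f_0$, $f_1$ and $f_2$ be the fractions of the block in which the output is, respectively, the source symbol, a center in the current request, or anything else. Validity at time $T$ gives $f_1D+f_2D'\le D+o(1)$. Since $f_0+f_1+f_2=1$, this is equivalent to $(f_0+f_2)(D'-D)\le f_0D'+o(1)$. By the choice of $q$,

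$$f_0\log q\ge(1-f_1)\log G-o(1). \tag{28}$$

Each symbol occurs at most $GB$ times among the outputs of the first kind. Their entropy per symbol is therefore at least $\log(f_0q)$. The outputs of the second kind have empirical distribution $\mu/(f_1G)$. Shannon entropy is at least collision entropy, so their entropy per symbol is at least $\log(f_1^2G^2/\|\mu\|^2)$. Terms with $f_0=0$ or $f_1=0$ are read as zero. Using (5), (18), (28) and $f\log f\ge-0.54$, we get

$$\begin{aligned}R_T&\ge f_0\log(f_0q)+f_1\log\frac{f_1^2G^2}{\|\mu\|^2}-o(1)\\&\ge\log G-1.62-\log\Big(1+\frac{\|\mu\|^2}G\Big)-o(1).\end{aligned}$$

In both cases of Lemma 4, $\mathbb E\|\mu\|^2\le6G$. By Jensen's inequality,
$$\mathbb E[R_T-R_T(V)]\ge\log G-2.62-\log7-o(1),$$
which exceeds $\log G-6$ for large $B$.

In case (a), the expectation includes the random path, which is independent of the encoder's randomness. Some fixed path therefore achieves at least this value. In case (b), the encoder is deterministic, so the adaptive adversary produces a fixed block. Append the block and repeat. The resulting $V^\infty$ is admissible, and the gap exceeds $\log G-6$ at the end of every block. ∎

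### J. Proofs of Theorem 3 and Corollary 2

**Parts (i) and (ii).** Let $D'=\min\{2D,1\}$ and $q=\lceil G^{D'/(D'-D)}\rceil$. Put $(A,i)$ and $c$ at distance $D$ whenever $c\in A$. Put all other distinct pairs at distance $D'$, including pairs that involve symbols added to bring the alphabet size up to $m$. All nonzero distances lie in $[D,2D]$, so this is a metric. It remains to check that $|\mathcal C|+q|\mathcal A|\le m$.

For (i), use the tree with $G=\lceil\frac12\log m\rceil$. It needs at most $2^G(1+q)\le m$ symbols when $m$ is large. Lemma 5 gives $\rho\ge\log\log m-7$.

For (ii), use Lemma 4(b) with $k=r=\lceil\frac18\log m\rceil$. Both $|\mathcal C|$ and $|\mathcal A|$ are at most $2^{5r}$, and $2^{5r}(1+q)\le m$ when $m$ is large. Since $G=r^2$, Lemma 5 gives $\rho\ge2\log\log m-12$.

**Part (iii).** Use the tree with $G=\lfloor\log m/(5\log\log m)\rfloor$, and let $q=G^{4G}$. For large $m$, the number of symbols needed is at most $2^{G+1}G^{4G}\le G^{5G}\le m$.

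Take orthonormal vectors $e_0$, $e_A$ and $e_{A,i}$, and define
$$\psi(c)=\frac1{\sqrt G}\sum_{A\ni c}e_A,\qquad \psi(A,i)=\frac1{2\sqrt G}\,e_A+\sqrt{1-\frac1{4G}}\;e_{A,i}.$$
Map each additional symbol to a further orthonormal vector. Every center lies in exactly $G$ requests, so all these vectors have unit norm. The inner product of $\psi(A,i)$ with $\psi(c)$ is $1/(2G)$ for $c\in A$. Its inner product with the image of any other symbol different from $(A,i)$ is at most $1/(4G)$.

Let $\phi=\sqrt a\,\psi+\sqrt{1-a}\,e_0$, where $a=2D/(1-1/(2G))$. Since $D<1/2$, we have $a\le1$ for large $m$. The distortion (16) equals $\frac a2(1-\langle\psi(x),\psi(x')\rangle)$. It satisfies the hypotheses of Lemma 5 with $D'=\frac a2(1-\frac1{4G})$, for which $D'/(D'-D)=4G-1$. Thus, for large $m$,
$$\rho\ge\log G-6\ge\log\log m-\log\log\log m-9 .$$

**Corollary 2.** Apply Lemma 4(b) with $k=\lfloor\frac18\log n_{\rm e}\rfloor$ and $r=\lfloor\frac1{10}\log n_{\rm s}\rfloor$. Regard requests as elements and centers as sets, where $c$ covers $A$ if $c\in A$. For large $n_{\rm e}$, there are at most $2k\,16^r\le n_{\rm s}^{0.9}$ sets and at most $2n_{\rm e}^{0.45}$ elements. Pad the system to the required size with elements that are never requested and sets that contain only those elements.

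In each round, let $\mu_l$ be the unit vector of a set that the algorithm has bought and that covers $A_l$. Then $\mu$ has mass $G$ and $\|\mu\|^2\le6G$. By the Cauchy-Schwarz inequality, its support has at least $G/6=kr/6$ members. The algorithm thus buys $\Omega(\log n_{\rm s}\log n_{\rm e})$ sets, whereas one set covers all requested elements. ∎
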